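# Approximate Control Variates with Unknown Covariance: Oracle Variance for Every Sampling Design at a Square-Root Expected Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate control variate estimators and multilevel best linear unbiased estimators use weights computed from the covariance among models. That covariance is rarely known. We show that it is not needed, provided a few additional evaluations can be placed adaptively. For any prescribed sampling design, nested or not, we construct an exactly unbiased estimator whose variance is at most that of the best linear unbiased estimator with the true covariance. This holds at every sample size and for every ensemble of square-integrable models. If the design uses $n$ inputs and evaluates model $i$ at $n_i$ of them, the estimator evaluates that model $n_i+O(\sqrt{n_i}+\log 2n)$ times in expectation. The implied constant is polynomial in the number and size of the model groups and does not depend on the models. We also show that the square root cannot be improved in general: for a three-model independent-sample design with few high-fidelity runs, every unbiased procedure with the same variance guarantee needs an overhead of this order.

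## 1 Introduction

Monte Carlo (MC) estimation of the mean of an expensive simulation can be accelerated by sampling cheaper, correlated models. Gorodetsky, Geraci, Eldred and Jakeman [10] unified many such methods as approximate control variates (ACV). They showed that non-recursive sampling can reduce variance far more than recursive sampling. Schaden and Ullmann [20] then identified the multilevel best linear unbiased estimator (MLBLUE) for any grouping of the models; see also [11].

These are *oracle* results, because the optimal weights depend on the covariance among the models. The conclusion of [10] asks what is lost when this covariance has to be estimated. The loss matters in practice. Experiments in [21] find that the more flexible estimators suffer most from small pilot samples, and that their predicted variances can be too small by an order of magnitude.

Existing answers restrict either the models or the design. For Gaussian outputs and known control means there is an exact loss factor [15, 18], and Pham and Gorodetsky [19] treat two ACV schemes with Gaussian batch means. The explore-then-commit methods of [23, 8] have large-budget guarantees for a fixed ensemble. For one control with known mean and variance, Mani et al. [16] compute a finite-sample loss that depends on fourth moments. Grouped estimators also arise in prediction-powered inference [6], where a variant with input-dependent sampling has asymptotic guarantees [3]. Guarantees that need only second moments are available when one chooses where to evaluate the expensive function [17, 7], but there the distribution of the controls is known or freely accessible.

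We are not aware of a finite-sample result that reaches the oracle variance for general designs, assumes only second moments, and charges for the evaluations of every model. This paper provides one. Its main statements are the following.

- **Proposition 2.3:** an unbiased procedure that chooses the models for each input before seeing any output at that input cannot guarantee any variance reduction, even for perfectly correlated models.
- **Theorem 3.1:** for every design, one adaptive unbiased estimator has at most the oracle MLBLUE variance for all square-integrable ensembles. In expectation it uses $O(\sqrt{n_i}+\log 2n)$ extra evaluations of model $i$. It also returns a variance estimate whose mean lies between its true variance and the oracle variance.
- **Theorem 4.1:** for a three-model ACV design with few high-fidelity samples, every unbiased procedure with this variance guarantee has a square-root overhead.

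We take the design as given and do not optimize it. We assume that every model can be run at new inputs, so the results do not cover a frozen high-fidelity database. Evaluation counts are bounded in expectation, and the constants are large.

Several ingredients are borrowed:

- weights learned only from past samples [14];
- inverse probability weighting [12, 24];
- querying according to leverage [4, 5];
- the telescoping argument of online least squares [2];
- an exchangeability bound for leverage [9].

The new elements are a rule that passes an input from large groups to small ones until the uncertainty in the weights cancels (Lemma 3.3), and a moment-free bound on leverage under adaptive sampling (Lemma 3.5).

In §2 we describe the framework and the limitation of pilot-based weights. In §3 we construct and analyze the estimator, and in §4 we give the lower bound. The two longer proofs are in the appendices.

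## 2 A framework for estimation with unknown covariance

Let $z$ have law $\nu$, and let $Q=(Q_0,\dots,Q_M)^T$ be a vector of models in $L^2(\nu)$ with mean $\mu$. The high-fidelity model is $Q_0$. The covariance of $Q$ may be singular.

A *procedure* draws independent inputs from $\nu$ and chooses, one evaluation at a time, which model to run on which input. Its choices and its final estimate depend only on the observed outputs and on its own random numbers. We write $N_i$ for its number of evaluations of $Q_i$.

### 2.1 Sampling designs and the oracle variance

A *design* consists of nonempty groups $S_1,\dots,S_K$ covering $\{0,\dots,M\}$ and integers $1\le m_1\le\dots\le m_K$. The models in $S_j$ are run on $m_j$ shared inputs, independently across groups. Put

$$
n=\sum_j m_j,\qquad n_i=\sum_{j:\,i\in S_j}m_j,\qquad d=1+\max_j|S_j| .
$$

Any fixed pattern of overlapping sample sets has this form: classify the inputs by the set of models run on them. The schemes studied in [10] (MFMC, W-RDiff, ACV-IS, ACV-MF and ACV-KL) all have $K\le M+1$.

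For $a\in\mathbb R^{M+1}$, the *oracle variance* for estimating $a^T\mu$ is

$$
V(a)=\min\Big\{\sum_j\frac{\operatorname{Var}[\beta_j^TQ]}{m_j}:\ \operatorname{supp}\beta_j\subset S_j,\ \sum_j\beta_j=a\Big\}.
$$

This is the MLBLUE variance of [20]. We write $V_0$ for its value at $a=(1,0,\dots,0)^T$.

It is convenient to include intercepts. Let $\Theta(a)$ be the affine space of weights $\theta=(b_j,\beta_j)_{j\le K}$ with $\beta_j$ as above and $\sum_jb_j=0$. Set

$$
x_j(z)=\big(1,(Q_i(z))_{i\in S_j}\big)^T,\qquad f_j(\theta;z)=\theta_j^Tx_j(z)=b_j+\beta_j^TQ(z).
$$

Then $\sum_jf_j(\theta;z)=a^TQ(z)$ for every $\theta\in\Theta(a)$.

**Proposition 2.1 (Properties of the oracle variance).** Consider an estimator of $a^T\mu$ that is linear in the evaluations of the design, has deterministic coefficients, and is unbiased for all $\mu$. Its variance is at least $V(a)$. Moreover, for any positive real $m_j$,

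$$
\operatorname{Var}[a^TQ]\le nV(a),\qquad
\min_{\theta\in\Theta(a)}\sum_j\frac{\mathbb E[f_j(\theta;z)^2]}{m_j}=V(a)+\frac{(a^T\mu)^2}{n}. \tag{2.1}
$$

*Proof.* Averaging the coefficients within each group preserves unbiasedness and, by convexity, does not increase the variance. This gives the first claim. The inequality in (2.1) is Cauchy–Schwarz.

For the equality, the intercepts allow the means $\mathbb Ef_j$ to be any numbers with sum $a^T\mu$. Under this constraint the minimum of $\sum_j(\mathbb Ef_j)^2/m_j$ is $(a^T\mu)^2/n$. ∎

### 2.2 Estimators with pilot-based weights

Call a procedure *blind* if it handles the inputs one at a time and selects the models for each input before seeing any output there. The selection may depend on all earlier outputs. Pilot studies, batching and explore-then-commit methods are blind. The next lemma yields a limitation of such procedures, and it is used again in §4.

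**Lemma 2.2 (Cost of an undetected event).** Consider ensembles indexed by $L>0$ on a common input space, with $\mathbb E Q_0=bL+O(1)$ as $L\to\infty$ and $b>0$. Let $\hat\mu_0$ be unbiased for each of them. Suppose there is an event $D$, the same for all $L$, outside which $\hat\mu_0$ does not depend on $L$. Then $\mathbb P(D)>0$ and

$$
\liminf_{L\to\infty}L^{-2}\operatorname{Var}[\hat\mu_0]\ge b^2\big(1/\mathbb P(D)-1\big).
$$

*Proof.* Unbiasedness gives $\mathbb E[\hat\mu_0\mathbf 1_D]=bL+O(1)$. By Cauchy–Schwarz, $\mathbb P(D)\,\mathbb E[\hat\mu_0^2]\ge(bL+O(1))^2$. Divide by $\mathbb P(D)$ and subtract the squared mean. ∎

**Proposition 2.3 (Worst-case variance of blind procedures).** Let $M=1$. Suppose a blind procedure is unbiased for $\mu_0$ and satisfies $\mathbb EN_0\le N$ for every finitely supported law of $Q$. Then for each $\varepsilon>0$ there is such a law, with correlation one, for which

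$$
\operatorname{Var}[\hat\mu_0]\ge(1-\varepsilon)\operatorname{Var}[Q_0]/N .
$$

*Proof.* Let $Q_1=\mathbf 1_E$ with $\nu(E)=p$, and let $Q_0=LQ_1$. Let $D$ be the event that $Q_0$ is run on some input in $E$. Until this happens, the run does not depend on $L$. Blindness gives $\mathbb P(D)\le pN$.

By Lemma 2.2, the lower limit of $\operatorname{Var}[\hat\mu_0]/\operatorname{Var}[Q_0]$ as $L\to\infty$ is at least $(1/N-p)/(1-p)$. Take $p$ small. ∎

For these ensembles, a design with groups $\{0,1\}$ and $\{1\}$ has $V_0=\operatorname{Var}[Q_0]/n_1$. The gap to the oracle is therefore unbounded as the amount of low-fidelity data grows. To close it, the outputs at an input must influence which other models are run on that input.

## 3 Approximate control variates with escalated samples

We call the estimator of this section ACV-ES, for *escalated samples*.

**Theorem 3.1 (Oracle variance without the covariance).** For every design there is a procedure, depending only on the design, that returns a vector $\hat\mu$ and a positive semidefinite matrix $\hat\Sigma$ with the following properties. For all $Q_0,\dots,Q_M\in L^2(\nu)$ and all $a\in\mathbb R^{M+1}$,

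$$
\mathbb E\hat\mu=\mu,\qquad \operatorname{Var}[a^T\hat\mu]\le\mathbb E[a^T\hat\Sigma a]\le V(a). \tag{3.1}
$$

For every model $i$, with an absolute constant $C$,

$$
\mathbb EN_i\le n_i+CK^2\big(d\sqrt{n_i}+d^2\log(dn)\big). \tag{3.2}
$$

The procedure learns the weights sequentially by least squares. An input drawn for group $j$ normally contributes a multiple of $f_j$. If past data determine $f_j$ poorly at this input, we run more models on it and use a combination of several $f_k$ instead. This helps because the sum of all the $f_k$ does not depend on the weights.

Models that occur only in small groups cannot be run often. We therefore move from large groups toward small ones, and stop once the combination is determined well enough.

### 3.1 The estimator

In §§3.1–3.3 the sizes $0<m_1\le\dots\le m_K$ may be real numbers, with $n\ge1$. The algorithm has $T=\lceil16K^4d^2n\rceil$ steps, many of which evaluate nothing. At step $t$ put

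$$
s_j=Kd\sqrt{m_jT/t},\qquad u_j=m_j+s_j,\qquad \kappa=6K .
$$

Then $s_1\le\dots\le s_K$ and

$$
\sum_j(u_j+s_j)\le n+2K^2d\sqrt{nT}\le T. \tag{3.3}
$$

The state consists of positive semidefinite matrices $A_1,\dots,A_K$, initially zero. They define the quadratic form

$$
J(\theta)=\sum_j\theta_j^TA_j\theta_j/m_j .
$$

Let $\theta_t(a)$ be the minimizer of $J$ on $\Theta(a)$ of least Euclidean norm, computed before step $t$. It is linear in $a$. The uncertainty in a linear functional $\ell$ of the weights is measured by

$$
\|\ell\|=\sup\{|\ell(\delta)|:\ \delta\in\Theta(0),\ J(\delta)\le1\}\in[0,\infty].
$$

For a given input $z$, regard $f_j=f_j(\cdot\,;z)$ and $F_k=\sum_{j\ge k}f_j$ as such functionals. Note that $\|F_1\|=0$.

Take all quantities with index $K+1$ to be zero. For $k=K,\dots,1$ define

$$
\begin{aligned}
q_k&=\min\Big\{1,\frac{\kappa\|f_k\|^2}{u_ks_k}\Big\},&
H_k&=s_k+q_ku_k+p_{k+1}H_{k+1},\\
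p_k&=\min\Big\{1,\frac{\kappa\|F_k\|^2}{H_ks_{k-1}}\Big\}\quad(k\ge2),& p_1&=0 .
\end{aligned} \tag{3.4}
$$

For $j\ge k$ let $\pi_{jk}=p_{k+1}\cdots p_j$, with $\pi_{kk}=1$. Given the state, $q_j$ can be computed from the outputs of $S_j$. The numbers $H_k$, $p_k$ and $\pi_{jk}$ can be computed from the outputs of $S_k\cup\dots\cup S_K$.

**Algorithm 1 (One pass of ACV-ES).** For $t=1,\dots,T$:

1. Draw a fresh input $z_t$. For each $j$, send it to *group $j$* with probability $u_j/T$, or to *level $j$* with probability $s_j/T$. These $2K$ alternatives are exclusive. With the remaining probability discard the input, and set $H=1$ and all $\varphi_j=0$.
2. In group $j$, run the models in $S_j$. With probability $q_j$, go to level $j$. Otherwise *stop*, with $H=u_j$, $\varphi_j=1$ and all other coefficients zero.
3. At level $k$, run those models in $S_k\cup\dots\cup S_K$ not yet run on $z_t$. With probability $p_k$, go to level $k-1$. Otherwise *stop*, with $H=H_k$, $\varphi_j=q_j\pi_{jk}$ for $j\ge k$, and $\varphi_j=0$ for $j<k$.
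4. Put $B=\sum_j\varphi_jf_j$, and define $X_t\in\mathbb R^{M+1}$ by $a^TX_t=B(\theta_t(a))/H$ for all $a$. Then add $(\varphi_j/H)\,x_j(z_t)x_j(z_t)^T$ to each $A_j$.

Return $\hat\mu=\sum_tX_t$ and $\hat\Sigma=\sum_tX_tX_t^T$.

Let $\mathcal F_t$ denote the history, including the inputs, through step $t$. Let $J_t$ denote the form $J$ after step $t$.

**Lemma 3.2 (Balance).** At every step, $\mathbb E[\varphi_j/H\mid\mathcal F_{t-1},z_t]=1/T$ for each $j$.

*Proof.* By (3.4) and downward induction, level $k$ is visited with conditional probability $H_k/T$. Hence

$$
T\,\mathbb E[\varphi_j/H\mid\mathcal F_{t-1},z_t]=(1-q_j)+q_j\sum_{k\le j}(1-p_k)\pi_{jk}.
$$

The sum telescopes to $1-p_1\pi_{j1}=1$. ∎

### 3.2 Variance of the estimator

At a stop, split the sampling rate $H$ into a nominal part $\alpha=\sum_j\varphi_jm_j$ and a surplus $\sigma=H-\alpha$. The rule (3.4) is chosen so that the surplus always covers the uncertainty in $B$.

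**Lemma 3.3 (Stability of stops).** At every stop of positive conditional probability, $\sigma>0$ and $\|B\|^2\le H\sigma$.

*Proof.* A stop in group $j$ has $\sigma=s_j$ and requires $q_j<1$. Therefore $\|f_j\|^2<u_js_j/\kappa\le H\sigma$.

Write $B_k$ and $\sigma_k$ for the values at level $k$. They satisfy

$$
B_k=q_kf_k+p_{k+1}B_{k+1},\qquad \sigma_k=(1+q_k)s_k+p_{k+1}\sigma_{k+1}.
$$

Together with (3.4), this gives

$$
\pi_{jk}H_j\le H_k,\qquad \sum_{j\ge k}\pi_{jk}s_j\le\sigma_k. \tag{3.5}
$$

The difference $E_k=F_k-B_k$ obeys

$$
E_k=(1-q_k)f_k+(1-p_{k+1})F_{k+1}+p_{k+1}E_{k+1}.
$$

The first term vanishes unless $q_k<1$, and in that case $\|f_k\|^2=q_ku_ks_k/\kappa$. The second vanishes unless $k<K$ and $p_{k+1}<1$, and in that case $\|F_{k+1}\|^2=p_{k+1}H_{k+1}s_k/\kappa$. Since $q_ku_k+p_{k+1}H_{k+1}\le H_k$, these two terms together have norm at most $\sqrt{2H_ks_k/\kappa}$.

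Unrolling the recursion and using (3.5),

$$
\|E_k\|\le\sqrt{\tfrac2\kappa}\sum_{j\ge k}\pi_{jk}\sqrt{H_js_j}
\le\sqrt{\tfrac{2H_k}\kappa}\sum_{j\ge k}\sqrt{\pi_{jk}s_j}
\le\sqrt{\tfrac{2K}{\kappa}H_k\sigma_k}.
$$

A stop at level $k$ requires $p_k<1$. If $k\ge2$, this implies $\|F_k\|^2\le H_ks_{k-1}/\kappa\le H_k\sigma_k/\kappa$. If $k=1$, then $\|F_k\|=0$. In both cases,

$$
\|B_k\|^2\le\frac{(1+\sqrt{2K})^2}{6K}\,H_k\sigma_k\le H_k\sigma_k .\qquad∎
$$

**Proposition 3.4 (Variance of one pass).** Algorithm 1 is unbiased, and

$$
\operatorname{Var}[a^T\hat\mu]\le\mathbb E[a^T\hat\Sigma a]\le V(a)+(a^T\mu)^2/n .
$$

*Proof.* Consider a stop at step $t$, and let $\theta\in\Theta(a)$. The update of the matrices gives

$$
J_t(\theta)-J_{t-1}(\theta)=\frac1H\sum_j\frac{\varphi_jf_j(\theta)^2}{m_j}.
$$

By Cauchy–Schwarz, $B(\theta)^2\le\alpha H\,\big(J_t(\theta)-J_{t-1}(\theta)\big)$.

Write $\theta_t=\theta_t(a)$. Because $\theta_t$ minimizes $J_{t-1}$ on $\Theta(a)$, we have $J_{t-1}(\theta-\theta_t)=J_{t-1}(\theta)-J_{t-1}(\theta_t)$. Lemma 3.3 and the identity $\alpha+\sigma=H$ now yield

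$$
\begin{aligned}
|B(\theta_t)|&\le|B(\theta)|+|B(\theta-\theta_t)|\\
&\le\sqrt{\alpha H}\sqrt{J_t(\theta)-J_{t-1}(\theta)}+\sqrt{\sigma H}\sqrt{J_{t-1}(\theta)-J_{t-1}(\theta_t)}\\
&\le H\sqrt{J_t(\theta)-J_{t-1}(\theta_t)} .
\end{aligned}
$$

Minimizing over $\theta$ gives $(a^TX_t)^2\le\min_{\Theta(a)}J_t-\min_{\Theta(a)}J_{t-1}$. The same holds trivially for a discarded input. Summing over $t$, we obtain almost surely

$$
a^T\hat\Sigma a\le\min_{\Theta(a)}J_T. \tag{3.6}
$$

For a deterministic $\theta$, Lemma 3.2 gives $\mathbb EJ_T(\theta)=\sum_j\mathbb E[f_j(\theta)^2]/m_j$. The bound on $\mathbb E[a^T\hat\Sigma a]$ follows from (3.6) and (2.1). In particular, each $X_t$ is square integrable.

Since $\theta_t$ is $\mathcal F_{t-1}$-measurable, Lemma 3.2 also gives

$$
\mathbb E[a^TX_t\mid\mathcal F_{t-1},z_t]=\frac1T\sum_jf_j(\theta_t;z_t)=\frac{a^TQ(z_t)}T .
$$

Thus the $X_t-\mu/T$ are martingale differences. It follows that $\mathbb E\hat\mu=\mu$ and $\operatorname{Var}[a^T\hat\mu]=\mathbb E[a^T\hat\Sigma a]-(a^T\mu)^2/T$. ∎

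### 3.3 Sample overhead

It remains to show that few inputs are escalated. For a positive semidefinite matrix $G$, define the leverage

$$
\gamma(x,G)=\sup\{(v^Tx)^2:\ v^TGv\le1\}.
$$

It equals $x^TG^+x$ if $x$ lies in the range of $G$, and it is infinite otherwise. The usual log-determinant bound on sums of leverages depends on the scale and conditioning of the data. The next lemma does not.

**Lemma 3.5 (Decay of leverage).** Let $(\mathcal F_t)$ be a filtration, and let $x$ be any measurable map from inputs to $\mathbb R^d$. For $t=1,2,\dots$, up to a finite or infinite horizon, assume:

- $z_t$ is $\mathcal F_t$-measurable, has law $\nu$, and is independent of $\mathcal F_{t-1}$;
- $h_t$ is an $\mathcal F_{t-1}$-measurable random function with values in $[0,1]$, pointwise nonincreasing in $t$;
- $\omega_t\ge0$ is $\mathcal F_t$-measurable, $\mathbb E[\omega_t\mid\mathcal F_{t-1},z_t]=1$, and $\omega_th_t(z_t)\le1$.

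Let $G_0\succeq0$ be $\mathcal F_0$-measurable, and let $G_t=G_{t-1}+\omega_tx(z_t)x(z_t)^T$. Then, with $\Lambda=22000\,d^2$,

$$
\mathbb E\int\min\{h_t(z),\gamma(x(z),G_{t-1})\}\,d\nu(z)\le\Lambda/t .
$$

The proof is in Appendix A.

**Proposition 3.6 (Evaluations in one pass).** There is an absolute constant $C'$ such that Algorithm 1 satisfies

$$
\mathbb EN_i\le n_i+C'K^2\big(d\sqrt{n_i}+d^2\log T\big).
$$

*Proof.* At each step define the following functions of the input:

$$
g_k=p_{k+1}H_{k+1},\qquad y_k=\min\{H_k,\kappa\|f_k\|^2/s_k\}.
$$

Here $g_0=g_K=0$ and $q_ku_k\le y_k$.

**Step 1: reduction to the $y_j$.** For $1\le k<K$ we have $g_k\le H_k$. Since $F_{k+1}=F_k-f_k$, we also have $\sqrt{g_k}\le\sqrt{\kappa/s_k}\,(\|F_k\|+\|f_k\|)$. Therefore

$$
\sqrt{g_k}\le\sqrt{\min\{H_k,\kappa\|F_k\|^2/s_k\}}+\sqrt{y_k}\le\sqrt{g_{k-1}}+\sqrt{y_k}.
$$

The last inequality uses $s_{k-1}\le s_k$ when $k\ge2$, and $\|F_1\|=0$ when $k=1$. Consequently $g_k\le K\sum_{j\le k}y_j$.

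Let $k$ be the largest index with $i\in S_k$, so that $m_k\le n_i$. Model $i$ is run only if the input is sent to a group containing $i$ or visits a level at most $k$. Given $\mathcal F_{t-1}$ and $z_t$, this has probability at most

$$
\frac1T\Big(n_i+\sum_{j\le k}(2s_j+q_ju_j)+g_k\Big)\le\frac1T\Big(n_i+2Ks_k+2K\sum_{j\le k}y_j\Big). \tag{3.7}
$$

**Step 2: monotonicity.** Fix an input. As $t$ increases, $J$ increases, so all the norms are nonincreasing. The numbers $s_j/\sqrt t$ and $u_j/\sqrt t$ are nonincreasing, and $s_j\sqrt t$ is constant. Also,

$$
q_ju_j=\min\{u_j,\kappa\|f_j\|^2/s_j\},\qquad g_j=\min\{H_{j+1},\kappa\|F_{j+1}\|^2/s_j\}.
$$

Downward induction on $j$ shows that $H_j/\sqrt t$ is nonincreasing in $t$. Hence so is $y_j/\sqrt t$. By (3.3), $y_j\le H_j\le T$.

**Step 3: size of the updates.** Every stop satisfies $y_j\varphi_j/H\le1$. Indeed, a stop in group $j$ has $q_j<1$, which implies $y_j<u_j=H$. A stop at level $k\le j$ has $\varphi_j/H\le\pi_{jk}/H_k\le1/H_j$ by (3.5). In all other cases $\varphi_j=0$.

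**Step 4: decay.** Fix $j$ and $t$, and let $r_0=\lceil t/2\rceil$. Apply Lemma 3.5 to the steps $r=r_0,\dots,t$, with

$$
h_r=\sqrt{r_0/r}\;y_j/T,\qquad\omega_r=T\varphi_j/H,\qquad G=TA_j ,
$$

where each quantity is taken at step $r$. The hypotheses follow from Steps 2 and 3 and Lemma 3.2. Since $t-r_0+1\ge t/2$ and $r_0/t\ge1/2$, at step $t$ we obtain

$$
\mathbb E\min\{y_j,\gamma(x_j,A_j)\}\le3\Lambda T/t .
$$

The definition of $J$ gives $\|f_j\|^2\le m_j\gamma(x_j,A_j)$. Hence $y_j\le(1+\kappa m_j/s_j)\min\{y_j,\gamma(x_j,A_j)\}$, and

$$
\mathbb Ey_j\le3\Lambda\Big(\frac Tt+\frac6d\sqrt{\frac{m_jT}t}\Big).
$$

Insert this into (3.7) and sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\log T$. The result is

$$
\mathbb EN_i\le n_i+4K^2d\sqrt{n_i}+6K^2\Lambda\Big(1+\log T+\frac{12}d\sqrt{n_i}\Big).\qquad∎
$$

### 3.4 Centring and consequences

The term $(a^T\mu)^2/n$ in Proposition 3.4 is removed by first subtracting a rough estimate of $\mu$.

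*Proof of Theorem 3.1.* ACV-ES has three stages, each using fresh inputs.

1. Run all models on one input, and call the output vector $c_0$.
2. Apply Algorithm 1 to $Q-c_0$ with sizes $m_j/\sqrt n$. Add $c_0$ to its estimate to obtain $c_1$.
3. Apply Algorithm 1 to $Q-c_1$ with sizes $\tau m_j$, where $\tau=1+2/\sqrt n$. Return its estimate plus $c_1$, together with its matrix $\hat\Sigma$.

Proposition 3.4, applied conditionally on $c_0$, and (2.1) give

$$
\mathbb E\big[(a^T(c_1-\mu))^2\big]\le\sqrt n\,V(a)+\operatorname{Var}[a^TQ]/\sqrt n\le2\sqrt n\,V(a).
$$

The last stage is unbiased conditionally on $c_1$. Applying Proposition 3.4 again,

$$
\operatorname{Var}[a^T\hat\mu]\le\mathbb E[a^T\hat\Sigma a]\le\frac1\tau\Big(V(a)+\frac{2\sqrt n\,V(a)}n\Big)=V(a).
$$

The nominal numbers of evaluations of $Q_i$ add up to $1+n_i(1+3/\sqrt n)\le n_i+4\sqrt{n_i}$. Both passes have sizes at most $3m_j$. Since $K\le n$, both have $\log T=O(\log(dn))$. Proposition 3.6 now gives (3.2). ∎

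**Corollary 3.7 (ACV without known weights).** Take any MFMC, W-RDiff, ACV-IS, ACV-MF or ACV-KL allocation from [10], with $n_0$ high-fidelity samples and square-integrable models. Write its variance with the optimal weights as $(1-R^2)\operatorname{Var}[Q_0]/n_0$. Then ACV-ES is unbiased and satisfies

$$
\operatorname{Var}[\hat\mu_0]\le(1-R^2)\frac{\operatorname{Var}[Q_0]}{n_0},\qquad
\mathbb EN_i\le n_i+O\big(M^3\sqrt{n_i}+M^4\log(2Mn)\big).
$$

*Proof.* Combine Theorem 3.1 and Proposition 2.1, using $K\le M+1$ and $d\le M+2$. ∎

For any fixed costs per evaluation, (3.2) bounds the expected cost by the cost of the design times

$$
1+CK^2\Big(\frac d{\sqrt{n_{\min}}}+\frac{d^2\log(dn)}{n_{\min}}\Big),\qquad n_{\min}=\min_in_i .
$$

This factor involves no moments, condition numbers or cost ratios. If the design is chosen from an independent pilot study, Theorem 3.1 applies conditionally on the pilot. A poor pilot may then select a poor design, but the variance is still at most the oracle variance of that design.

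## 4 Necessity of the square-root overhead

Consider the ACV-IS design with $M=2$. The group $\{0,1,2\}$ has $n_0$ inputs, and the groups $\{1\}$ and $\{2\}$ have $m\ge n_0$ inputs each.

**Theorem 4.1 (Minimum overhead for ACV-IS).** There is an absolute constant $c>0$ with the following property. Let $\Delta\ge0$. Suppose that, for every finitely supported law of $Q$, a procedure is unbiased for $\mu_0$, has variance at most $V_0$, and satisfies $\mathbb EN_i\le n_i+\Delta$ for $i=0,1,2$. Then

$$
\Delta\ge c\sqrt m-n_0 .
$$

The proof is in Appendix B. It rests on a conflict between two ensembles. If all three models agree, matching the oracle leaves only $O(n_0+\Delta)$ evaluations for comparing models on a common input. If they disagree on an event of probability about $m^{-1/2}$, matching the oracle requires finding that event with constant probability.

When $n_0\le c\sqrt m/2$, some model therefore needs order $\sqrt m$ extra evaluations, while every $n_i$ is at most $2m$. Thus $\sqrt{n_i}$ in (3.2) cannot be replaced by any function that is $o(\sqrt{n_i})$, even for $K=3$. The theorem does not claim that every design, or every model within a design, needs this overhead.

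## 5 Conclusion

For any given design, the oracle variance of linear multifidelity estimation is attainable without the covariance. Second moments suffice, and the estimator is exactly unbiased. The expected number of extra evaluations of each model is of the order of the square root of its nominal count, plus a logarithmic term. Some dependence of the sampling on outputs at the same input is necessary for a uniform guarantee of this kind, and the square-root order cannot be improved for general designs.

We have not determined whether the additive term $\log n$ is necessary, or whether the same variance is attainable under a hard cap on evaluations. The constants and the dependence on $K$ and $d$ were not optimized. They are too large to predict a benefit with only tens of high-fidelity runs, and we report no numerical experiments. The proof of Proposition 3.4 remains valid for any deterministic surpluses $0<s_1\le\dots\le s_K$ with $\sum_j(u_j+s_j)\le T$, so these can be tuned without losing the variance guarantee.

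## Appendix A. Proof of Lemma 3.5

Put $Y_t(z)=\min\{h_t(z),\gamma(x(z),G_{t-1})\}$ and $\eta_t=\int Y_t\,d\nu$. Both are $\mathcal F_{t-1}$-measurable, nonincreasing in $t$, and at most one. Let $\varepsilon=1/(76d)$. We first show that, for $r,w\ge1$,

$$
\mathbb E[\eta_{r+w}\mid\mathcal F_{r-1}]\le(1-\varepsilon)\eta_r+36d\varepsilon/w. \tag{A.1}
$$

Condition on $\mathcal F_{r-1}$, and write $Y=Y_r$ and $\eta=\eta_r$. If $\eta\le36d/w$, then (A.1) follows from monotonicity. Otherwise, again by monotonicity, it suffices to replace $w$ by $\lfloor36d/\eta\rfloor$ and prove

$$
\delta:=\eta-\mathbb E\eta_{r+w}\ge\varepsilon\eta .
$$

For this value of $w$ we have $w\eta\le36d<(w+1)\eta$.

**Coupling with an independent sample.** For $t=r,\dots,r+w-1$, use auxiliary random numbers as follows. *Mark* step $t$ with probability $\omega_tY_t(z_t)\le1$. If it is not marked, *add* it with probability

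$$
\frac{Y(z_t)-Y_t(z_t)}{1-Y_t(z_t)},
$$

where $0/0$ is read as zero. Call a step *selected* if it is marked or added.

Given the past and $z_t$, step $t$ is marked with probability $Y_t(z_t)$ and selected with probability $Y(z_t)$. The pairs formed by $z_t$ and its selection indicator are therefore independent and identically distributed. Step $t$ is added with probability $\eta-\mathbb E\eta_t\le\delta$.

On $\{Y>0\}$ let $v=x/\sqrt Y$. Let $Z$ and $Z'$ be the sums of $v(z_t)v(z_t)^T$ over the marked and the selected steps, respectively. Then

$$
\mathbb P(Z\ne Z')\le w\delta. \tag{A.2}
$$

Draw $z$ from $Y\,d\nu/\eta$, independently of everything else, and write $v=v(z)$.

**Leverage in the independent sample.** Extend the sequence of $w$ independent pairs by one more. The leverages of all selected vectors, taken with respect to the sum of their outer products, add up to the rank of that sum, which is at most $d$.

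Let $\gamma'=\gamma(v,Z')$. Then $\gamma(v,Z'+vv^T)=\gamma'/(1+\gamma')$, with value one if $\gamma'=\infty$. The extra step is selected with probability $\eta$, and given its selection, its input has the law of $z$. Exchangeability gives

$$
(w+1)\,\eta\;\mathbb E\frac{\gamma'}{1+\gamma'}\le d .
$$

By Markov's inequality,

$$
\mathbb P(\gamma'>1/8)\le\frac{9d}{(w+1)\eta}\le\frac14. \tag{A.3}
$$

**Comparison with the weighted sample.** Let $G=G_{r+w-1}$, and condition on the original process and on $z$. Since $Y_t\le Y$, the conditional mean of $Z$ is at most $G$ in the positive semidefinite order.

Suppose $v$ lies in the range of $G$. Put $b=G^+v$ and $g=\gamma(v,G)=b^Tv=b^TGb$. By Markov's inequality, $b^TZb\le4g$ with probability at least $3/4$. On that event, either $\gamma(v,Z)=\infty$ or $g^2=(b^Tv)^2\le4g\,\gamma(v,Z)$.

If $v$ is outside the range of $G$, it is almost surely outside the range of $Z$, so $\gamma(v,Z)=\infty$. In all cases,

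$$
\mathbb P\big(\gamma(v,G)\le4\gamma(v,Z)\big)\ge3/4. \tag{A.4}
$$

**Contraction.** By (A.2)–(A.4), with probability at least $1/2-w\delta$ we have $\gamma(v,G)\le1/2$. On this event $Y_{r+w}(z)\le Y(z)/2$. Therefore

$$
\delta=\eta\,\mathbb E\Big[1-\frac{Y_{r+w}(z)}{Y(z)}\Big]\ge\frac\eta2\Big(\frac12-w\delta\Big).
$$

Since $w\eta\le36d$, this gives $\delta\ge\eta/(4+72d)\ge\varepsilon\eta$, which proves (A.1).

**Induction.** The bound $\mathbb E\eta_t\le\Lambda/t$ is trivial for $t\le\Lambda$. For $t>\Lambda$, take $w=\lfloor\varepsilon t/2\rfloor\ge\varepsilon t/4$ and $r=t-w$ in (A.1). By induction on $t$,

$$
\mathbb E\eta_t\le\frac{1-\varepsilon}{1-\varepsilon/2}\,\frac\Lambda t+\frac{144d}t\le\Big(1-\frac\varepsilon2\Big)\frac\Lambda t+\frac{144d}t\le\frac\Lambda t .
$$

The last inequality holds because $\Lambda\ge288d/\varepsilon=21888\,d^2$. ∎

## Appendix B. Proof of Theorem 4.1

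Here $n=n_0+2m$ and $\sum_in_i=3n_0+2m$. We may assume $n_0+\Delta\le m$, since otherwise the claim holds for any $c\le1$.

Let $U$ be the number of inputs on which some model is run. Under every finitely supported law, $\mathbb EU\le3n_0+2m+3\Delta\le5m$. Call an input *tested* once $Q_0$ has been run on it, or once both $Q_1$ and $Q_2$ have. Let $R$ be the number of tested inputs. Then

$$
R\le N_0+(N_0+N_1+N_2-U). \tag{B.1}
$$

**Step 1: few tests when the models agree.** Let $P^u$ be the law under which $Q_0=Q_1=Q_2=\xi$, where $\xi\in\{-1,1\}$ has mean $u$. Giving weight $m/n$ to each singleton group shows that $V_0\le1/n$.

We claim that $\mathbb E^0U\ge n$. This is a sequential information inequality of the type in [22], and we prove it directly to avoid regularity conditions.

For $0<u<1$, the likelihood ratio of a complete run under $P^{\pm u}$ relative to $P^0$ is $W_\pm=\prod(1\pm u\xi)$. The product runs over the $U$ inputs used. By Jensen's inequality,

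$$
\rho:=\mathbb E^0\sqrt{W_+W_-}=\mathbb E^0(1-u^2)^{U/2}\ge(1-u^2)^{\mathbb E^0U/2}.
$$

Unbiasedness gives $\mathbb E^0[(\hat\mu_0\mp u)W_\pm]=0$. Cauchy–Schwarz and the variance bound then give

$$
\Big|\mathbb E^0\big[(\hat\mu_0\mp u)\sqrt{W_+W_-}\big]\Big|
=\Big|\mathbb E^0\big[(\hat\mu_0\mp u)\sqrt{W_\pm}\,\big(\sqrt{W_\mp}-\rho\sqrt{W_\pm}\big)\big]\Big|
\le\sqrt{\frac{1-\rho^2}n}.
$$

The two expectations on the left differ by $2u\rho$. Hence

$$
nu^2\le\rho^{-2}-1\le(1-u^2)^{-\mathbb E^0U}-1 .
$$

Dividing by $u^2$ and letting $u\to0$ proves the claim. By (B.1),

$$
\mathbb E^0R\le3n_0+4\Delta. \tag{B.2}
$$

**Step 2: a rare disagreement must be found.** Put $p=1/\sqrt{2m}$. For $L>0$, let $P_L$ be the following law. With probability $1-p$, the outputs are drawn from $P^0$. With probability $p$, the input is *exceptional* and $(Q_0,Q_1,Q_2)=(1+2L,1,-1)$.

Then $Q_0=(1+L)Q_1-LQ_2$, so

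$$
\mu_0=p(1+2L),\qquad V_0\le\frac{(1+L)^2+L^2}m .
$$

Let $D$ be the event that some exceptional input is tested. Until this happens, the run does not depend on $L$. Lemma 2.2 gives $4p^2\big(1/P_L(D)-1\big)\le2/m$, that is, $P_L(D)\ge1/2$.

**Step 3: change of measure.** Give each input a sign $\zeta$ when it is first used. The sign is $Q_1$, $-Q_2$ or $0$, according as the first model run on it is $Q_1$, $Q_2$ or $Q_0$.

Consider a partial history in which no exceptional input has been tested. In its likelihood ratio under $P_L$ relative to $P^0$, each untested input contributes a factor $1+p\zeta$. Each tested input contributes $1-p\le1+p\zeta$. The ratio is therefore at most $\exp(p\sum\zeta)$.

Under $P_L$, each new sign has conditional mean at most $p$ and conditional variance at most one. By Markov's inequality, $U\le40m$ with probability at least $7/8$. By the martingale maximal inequality, with probability at least $7/8$ all partial sums of the first $40m$ signs are at most $40mp+\sqrt{320m}$. On the intersection of these events, the likelihood ratio stays below $e^{20+\sqrt{160}}<e^{33}$ until an exceptional input is tested.

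So with $P_L$-probability at least $1/4$, the event $D$ occurs and the first test of an exceptional input follows a history with likelihood ratio at most $e^{33}$.

Given any history, an input not yet tested is exceptional with probability at most $2p/(1+p)\le2p$. Sum over the time of the first test of an exceptional input, and change measure to $P^0$ on the preceding history. With (B.2), this gives

$$
\tfrac14\le2p\,e^{33}\,\mathbb E^0R\le8p\,e^{33}(n_0+\Delta).
$$

The theorem follows with $c=\sqrt2\,e^{-33}/32$. ∎
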